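# The Price of Occasional Disagreement in Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch and Kleinberg showed that $n$ users choosing among $n$ resources can learn in polylogarithmic time despite Byzantine peers, if a constant fraction of the users are honest and have exactly the same expected costs. They asked how far this agreement can be relaxed. We study two relaxations:

1. The expected costs of honest users may differ by $\eta$ in every round.
2. On each resource, two honest users may accumulate a further $\varepsilon T$ of disagreement over the $T$ rounds.

For a fixed honest fraction $\alpha<1$ and an adaptive adversary, we prove that the optimal regret per user per round is
$$\Theta\big(\min\{1,\ \eta+\varepsilon\log n/\log T\}\big),$$
provided that $T\le n/6$ and $T$ exceeds a fixed polynomial in $\log n$ and $1/\varepsilon$. Thus the first kind of disagreement costs only its own size, while the second is amplified under every algorithm. In particular, with $\eta=0$, polylogarithmic convergence to a small constant regret is possible if and only if $\varepsilon=O(\log\log n/\log n)$. The lower bound holds even if 99% of the users are honest, one resource is best for all of them in every round, and each dishonest user lies at most once.

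## 1 Introduction

*There is no accounting for taste.* (Proverb)

People with similar tastes still disagree from time to time, and a theory of recommendation or reputation should allow for this. The model of Awerbuch and Kleinberg [1] includes malicious users and resources whose quality fluctuates. However, it requires the members of a coalition to have equal expected costs for every resource in every round. Their third open problem asks what survives when this requirement is weakened.

One would expect a disagreement of $\varepsilon$ per round, on average, to add $O(\varepsilon)$ to the regret. This is true when everyone is honest. We show that a small dishonest minority, together with adaptively chosen costs, multiplies the loss by $\log n/\log T$.

This factor has a natural meaning in TrustFilter, the algorithm of [1]. An agent can evaluate at most $T$ advisers in $T$ rounds, so advice needs about $\log n/\log T$ hops to reach everyone, and each hop can distort it by $\varepsilon$. Our lower bound shows that no algorithm avoids this loss, even if every observation is made public.

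### 1.1 Our approach

The adversary hides the best resource at the end of a chain of nested random sets, and releases one set per stage. An agent who samples an unreleased set receives a single informative observation. From then on it sees only information that has already been released. Keeping it one stage behind requires disagreement on any one resource in only $O(1)$ stages. The dishonest agents cancel the single observation exactly.

For the matching upper bound, agents publish shortlists of resources instead of relaying advice. A resource that clearly outperforms almost all of its list is promoted to a much shorter list. While the best resource is not promoted, a small sample of its list contains a good substitute. The main difficulty is to decide promotions when most reports may be false, and we do this with an expander graph.

### 1.2 Comparison with existing work

**1.2.1 Collaboration with dishonest agents.** The only lower bound on convergence time given in [1] is $\Omega(m/\alpha n)$, for $m$ resources. Awerbuch, Patt-Shamir, Peleg and Tuttle [2] prove $\Omega(1/\alpha)$ for fixed costs, and prediction with expert advice gives a bound logarithmic in $m$. Our bound is polynomial in $m$ for constant $\varepsilon$. It concerns the relaxed model and says nothing new when $\varepsilon=0$.

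Christiano [6] allows arbitrary tastes and dishonest users, but assumes full feedback. Vial, Shakkottai and Srikant [14] and Mitra, Adibi, Pappas and Hassani [11] treat malicious agents in stochastic bandits with a common reward distribution.

**1.2.2 Heterogeneous and corrupted feedback.** Wang et al. [15] study honest players whose stationary means differ by at most $\eta$. Yi and Vojnović [16] study honest agents with different, obliviously chosen losses. In corrupted stochastic bandits [9], one seeks an additive regret term proportional to the corruption [7], also with several agents [8]. Theorem 2.2 can be read as a lower bound for that setting: when the honest fraction is small, a corruption of $C$ per agent can cost each agent $\Omega(C\log m/\log T)$.

**1.2.3 Techniques.** Hiding a signal by mixing in adversarial samples is the standard lower-bound method in Huber's contamination model [5], and independently corrupted agents appear in [11]. Hidden structure that is revealed one level at a time is familiar from lower bounds on rounds of adaptivity [3,12]. Here communication is unlimited, so the adversary must create those rounds itself. Section 5 uses a closure argument on expanders in the spirit of Upfal [13]. The network in Section 6.2 is adapted from [1].

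## 2 Statement of the Problem and the Results

There is a set $X$ of $n$ agents and a set $Y$ of $m\ge2$ resources. Put $\beta=1+m/n$. An unknown set $H$ of at least $\alpha n$ agents, fixed in advance, is honest. The others behave arbitrarily.

In round $t\le T$ the adversary draws costs $c_t:X\times Y\to[0,1]$ from a distribution that depends on the history $\mathcal F_{<t}$. Agent $x$ selects a resource $y_t(x)$ and observes only $c_t(x,y_t(x))$. Given the history, $c_t$ is independent of the messages and coin tosses that determine the selections of round $t$.

Agents may post on a public channel before and after selecting. As in [1], all agents commit to their posts simultaneously. They can therefore toss shared coins, by posting uniform random numbers and adding them modulo 1. Algorithms know $T$ and $\alpha$.

Write $\mu_t(x,y)=\mathbf E[c_t(x,y)\mid\mathcal F_{<t}]$. The regret and the normalized regret are
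$$R=\sum_{x\in H}\Big(\mathbf E\sum_t\mu_t(x,y_t(x))-\min_y\mathbf E\sum_t\mu_t(x,y)\Big),\qquad \hat R=\frac{R}{|H|T}.$$
The convergence time $\tau(\delta)$ is the least $T$ for which some algorithm guarantees $\hat R\le\delta$.

Let $\eta,\varepsilon\in[0,1]$. An instance is *$(\eta,\varepsilon)$-consistent* if, with probability 1, for all $x,x'\in H$, all $y\in Y$ and all intervals $I$ of rounds,
$$\sum_{t\in I}|\mu_t(x,y)-\mu_t(x',y)|\le\eta|I|+\varepsilon T.\tag{1}$$
The case $\eta=\varepsilon=0$ is the assumption of [1], and $\varepsilon=0$ is the first relaxation proposed there. An instance is *strongly $\varepsilon$-consistent* if, with probability 1, for all $x,x'\in H$,
$$\sum_t\max_y|\mu_t(x,y)-\mu_t(x',y)|\le\varepsilon T.$$
This implies $(0,\varepsilon)$-consistency.

We treat $H$ as one coalition. If there are several, the upper bounds apply to each coalition of size at least $\alpha n$, by counting the other agents as dishonest.

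### 2.1 Our results

**Theorem 2.1.** *Let $T\ge\log_2m$ and $L=\lfloor\log m/\log(6T)\rfloor$. For every $n$ and every algorithm there is a $(0,\varepsilon)$-consistent instance with*
$$\hat R\ge\tfrac1{12}\min\{1-\alpha,\ \varepsilon L\}.$$
*In this instance one resource minimizes $\mu_t(x,\cdot)$ for all $x$ and $t$. Each dishonest agent follows the algorithm, except that it falsifies at most one observation.*

When honest agents are scarce, even strong consistency does not help.

**Theorem 2.2.** *Let $n\le m$, $T\ge\log_2m$ and $L=\big\lfloor\min\{\frac1{22\alpha},\frac{\log m}{2\log(10T)}\}\big\rfloor$. For every algorithm there is a strongly $\varepsilon$-consistent instance with $\hat R\ge\frac1{16}\min\{1,\varepsilon L\}$.*

The next theorem shows that Theorem 2.1 has the right order.

**Theorem 2.3.** *Suppose $\lfloor T^{1/40}\rfloor\ge\max\{\beta,\ \ln(m+n),\ (128/\alpha)^{\lceil16/\alpha\rceil}\}$. On every $(\eta,\varepsilon)$-consistent instance, the algorithm* Shortlist, *which knows neither $\eta$ nor $\varepsilon$, has*
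$$\hat R=O\Big(\frac1\alpha\Big[\eta+\big(\varepsilon+T^{-1/40}\big)\Big(1+\frac{\log m}{\log T}\Big)\Big]\Big).$$

The coefficient of $\eta$ is independent of $n$, whereas the path argument of [1] would lose $O(\eta)$ on each of $O(\log n)$ edges. We have not optimized the exponent $1/40$ or the threshold on $T$. Under exact consistency TrustFilter has the better rate.

**Corollary 2.4.** *Let $m=n$.*

*(a) Fix $\alpha_0>0$ and let $n$ be sufficiently large. Suppose $\alpha\ge\alpha_0$, $(2\ln n)^{40}\le T\le n/6$ and $\varepsilon\ge T^{-1/40}$. With constants depending only on $\alpha_0$, the minimax normalized regret over $(\eta,\varepsilon)$-consistent instances is*
$$\Theta\Big(\eta+\varepsilon+\min\Big\{1-\alpha,\ \varepsilon\frac{\log n}{\log T}\Big\}\Big).$$

*(b) Fix $0<\alpha<1$ and $0<\delta<(1-\alpha)/12$. For $(0,\varepsilon)$-consistent instances, $\tau(\delta)\ge\frac16n^{\varepsilon/(12\delta+\varepsilon)}$. There is $c=c(\alpha)>0$ such that $\tau(\delta)\le n^{\varepsilon/(c\delta)}\,\mathrm{polylog}(n)$ whenever $\varepsilon\le c\delta$. Hence $\tau(\delta)$ is polylogarithmic if and only if $\varepsilon=O(\log\log n/\log n)$.*

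## 3 The Lower Bounds

### 3.1 Feedback rules and hidden chains

A *feedback rule* $P$ assigns to each selection sequence $y^t=(y_1,\dots,y_t)$ a distribution $P(\cdot\mid y^t)$ on $\{0,1\}^t$, whose marginal on the first $t-1$ coordinates is $P(\cdot\mid y^{t-1})$. A rule can be sampled one round at a time, and a convex combination of rules is a rule.

In our instances every agent runs the given algorithm on feedback drawn from some rule, independently of the other agents. A dishonest agent fabricates this feedback itself. The *transcript* consists of the algorithm's coin tosses and all selections and feedback.

**Lemma 3.1.** *Suppose each agent is independently given rule $P$ with probability $p$, and rule $P'$ otherwise. Then the transcript has the same law as when every agent is given $pP+(1-p)P'$.*

*Proof.* Fix the coin tosses. An array of feedback values then determines all selections. Its probability is the product, over agents, of the probability that the agent's rule gives to its feedback. Average each factor independently. ∎

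Given integers $K$ and $1\le L\le T$ with $K^L\le m$, split time into $L$ *stages*, each of at most $2T/L$ rounds. Fix $M_0\subseteq Y$ of size $K^L$. For $j=1,\dots,L$, let $M_j$ be a uniformly random subset of $M_{j-1}$ of size $K^{L-j}$. Write $M_L=\{y^*\}$.

A rule that depends on this chain is *opaque* if, for every $j$, its restriction to the first $j$ stages depends only on $M_0,\dots,M_{j-1}$.

**Lemma 3.2.** *Suppose all agents have an opaque rule. Condition on $M_0,\dots,M_{j-1}$ and on the transcript through stage $j$. Then any $s$ distinct resources all lie in $M_j$ with probability at most $K^{-s}$.*

*Proof.* Given $M_0,\dots,M_{j-1}$, this part of the transcript is independent of $M_j$. So $M_j$ is still a uniformly random subset containing a $1/K$ fraction of $M_{j-1}$. ∎

In both proofs below, the chain and $H$ are drawn before play, and each outcome defines one instance. Call it *legal* if $|H|\ge\alpha n$. We may assume that the claimed bound is positive, so $L\ge1$. Also $L\le\log_2m\le T$.

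### 3.2 A small dishonest minority

*Proof of Theorem 2.1.* Put $K=6T$ and $g=\frac16\min\{1-\alpha,\varepsilon L\}$. An agent is *triggered* the first time that, in some stage $j$, it selects a member of $M_j$. In a round of stage $j$, define the resources that are *free* for agent $x$ as follows.

| Status of $x$ before the round | Free resources |
|---|---|
| not yet triggered | $M_j$ |
| triggered earlier in stage $j$ | none |
| triggered in an earlier stage | $M_{j-1}$ |

Free resources cost 0, and all other costs are independent Bernoulli($g$) variables. Call this rule $P$. The resource $y^*$ is free whenever any resource is, so it always minimizes $\mu_t(x,\cdot)$.

*Consistency.* Fix $x,x'$ and $y$. The two agents can disagree about $y$ only in the stage in which $x$ is triggered, the stage in which $x'$ is triggered, and the stage $j$ for which $y\in M_{j-1}\setminus M_j$. Their total disagreement is at most $3g\cdot2T/L\le\varepsilon T$.

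*The lies.* Make each agent dishonest independently with probability $g$. A dishonest agent uses the rule $P'$, which equals $P$ except that the triggering selection returns 1 instead of 0.

An agent's status depends only on its selections. So under $Q=(1-g)P+gP'$ the triggering selection returns an independent Bernoulli($g$) value, and all other feedback is as under $P$. In stage $j$, therefore, $Q$ has the following description. Agents triggered in earlier stages see cost 0 on $M_{j-1}$, and every other observation is Bernoulli($g$). Hence $Q$ is opaque.

*The regret.* By Lemmas 3.1 and 3.2, a given agent is ever triggered with probability at most $T/K=1/6$. It is dishonest with probability $g\le1/6$. By Markov's inequality, the instance is illegal with probability at most $g/(1-\alpha)\le1/6$.

So with probability at least $1/2$, the instance is legal and the agent is honest and never triggered. It then has $\mu_t(x,y_t(x))-\mu_t(x,y^*)=g$ in every round. This difference is never negative, so $\mathbf E[R\,\mathbf 1_{\rm legal}]\ge ngT/2$. Some legal instance therefore has $\hat R\ge g/2$. ∎

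*Remark.* One can limit the number of rounds of disagreement rather than its total size. If $\varepsilon T\ge3$, take $g=(1-\alpha)/6$, use $\min\{L,\lfloor3/\varepsilon\rfloor\}$ stages of $\lfloor\varepsilon T/3\rfloor$ rounds, and set all later costs to 0. Two honest agents then agree exactly on each resource in all but $\varepsilon T$ rounds. The same proof gives $\hat R=\Omega((1-\alpha)\min\{1,\varepsilon L\})$.

### 3.3 Strong consistency

In the preceding construction, a triggered agent disagrees with its peers about some resource in every later round. We now confine all disagreement to $y^*$. The dishonest agents must then supply the decoys, by impersonating honest agents for whom a different resource is best.

*Proof of Theorem 2.2.* Put
$$K=\lfloor m^{1/L}\rfloor,\qquad g=\min\{\tfrac12,\tfrac{\varepsilon L}4\},\qquad b=4L+1,\qquad p=\frac1{2b+1}.$$
Then $K\ge100T^2$, $n\le m\le K^{2L}$, and $p\ge1/(11L)\ge2\alpha$.

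Let $P_0$ be the rule with independent Bernoulli($g$) costs. For each resource $z$, define two modifications of it.

- Under $P'_z$, the first selection of $z$ costs 0.
- Under $P_z$, the first selection of $z$ costs 0, and so does every selection of $z$ in a later stage.

These two rules agree through the end of the stage in which $z$ is first selected. Also $P'_z\le P_0/(1-g)\le2P_0$.

Honest agents get $P_{y^*}$. Thus $\mu_t(x,y)=g$ for $y\ne y^*$, and $\mu_t(x,y^*)=0$ except during part of one stage, where it equals $g$. The instance is strongly $\varepsilon$-consistent, since $2g\cdot2T/L\le\varepsilon T$.

Call $z$ a *hit* of a selection sequence if it is first selected in some stage $j$ and $z\in M_j$. Let $Z(y^t)$ be the set of the first $b$ hits of $y^t$, or all of them if there are fewer. Define
$$Q=P_0+p\sum_{z\in Z(y^t)}(P_z-P'_z).$$
A hit contributes zero until its stage has ended. It follows that $Q$ satisfies the marginal condition for a rule, and that it is opaque. Since $1-2pb=p$,
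$$Q\ge pP_0+p\sum_{z\in Z(y^t)}P_z\ge0.$$
So $Q$ is a rule. Moreover, $Q\ge pP_{y^*}$ on every sequence with at most $b$ hits. Indeed, if $y^*$ has been selected then it is a hit, and otherwise $P_{y^*}=P_0$.

Make each agent honest independently with probability $p$. Dishonest agents use $(Q-pP_{y^*})/(1-p)$ while they have at most $b$ hits, and continue arbitrarily afterwards.

Compare this with the ideal experiment in which every agent has rule $Q$. By Lemma 3.1, the two joint laws of the chain and the transcript agree on all outcomes in which no agent has more than $b$ hits. In the ideal experiment, Lemma 3.2 applied stage by stage shows that $b+1$ specified rounds all give an agent new hits with probability at most $K^{-b-1}$. The total variation distance between the experiments is therefore at most
$$n(T/K)^{b+1}\le K^{2L}K^{-(2L+1)}=1/K.$$

Let $V$ be the number of agents that ever select $y^*$. By Lemma 3.2,
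$$\mathbf EV\le\frac{nT}K+\frac nK\le\frac n{50L}\le\frac{pn}4.$$
An honest agent that never selects $y^*$ loses $gT$ relative to it, and no honest agent gains relative to it. Also $\mathbf E[|H|\mathbf 1_{\rm legal}]\ge pn-\alpha n\ge pn/2$. Hence
$$\mathbf E[R\,\mathbf 1_{\rm legal}]\ge gT\,\mathbf E\big[|H|\mathbf 1_{\rm legal}-V\big]\ge\frac{gTpn}4\ge\frac{gT}4\,\mathbf E\big[|H|\mathbf 1_{\rm legal}\big].$$
Some legal instance has $\hat R\ge g/4\ge\frac1{16}\min\{1,\varepsilon L\}$. ∎

## 4 The Algorithm Shortlist

### 4.1 Intuition

Suppose the best resource belongs to a public list. If many members of the list are nearly as good during some interval, then almost every agent finds one in a small sample. Otherwise the best resource is exceptional, and we identify a sublist, smaller by a factor $T^{\Omega(1)}$, that contains it. This can happen only $O(1+\log m/\log T)$ times.

The term $\varepsilon T$ in (1) is paid once for each list. The terms $\eta|I|$ are paid on disjoint intervals, so they add up to at most $\eta T$.

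### 4.2 Ingredients

Put
$$B=\lfloor T^{1/40}\rfloor,\qquad u=T/B,\qquad D=B^{12},\qquad a=\alpha/2,\qquad r=\lceil8/a\rceil.$$

**Hedge.** On nonnegative loss vectors $\ell_t$ with at most $J$ coordinates, the exponential weights algorithm with rate $\lambda$ produces distributions $\pi_t$ such that, for every coordinate $y$,
$$\sum_t\langle\pi_t,\ell_t\rangle-\sum_t\ell_t(y)\le\frac{\ln J}\lambda+\frac\lambda2\sum_t\langle\pi_t,\ell_t^2\rangle.\tag{2}$$
See the proof of Theorem 3.1 in [4].

**Samples.** For each $N\le m$, fix for every agent a sample of at most $B^{10}$ elements of $[N]$, such that every subset of size greater than $N/B^6$ meets all but at most $n/B^2$ of the samples. Such samples exist, because independent uniform ones fail with probability at most $2^{N+n}e^{-B^2n}\le2^{Bn}e^{-B^2n}<1$.

**Tests.** For each $N\ge B^6$, fix a $D$-regular bipartite multigraph $G_N$ with $N$ vertices on each side and nontrivial eigenvalues at most $2\sqrt D$ in absolute value. These exist for all $N$ and all $D\ge3$ [10]. Left vertices stand for resources, and right vertices are called *tests*. By the expander mixing lemma, sets $A,Z$ on opposite sides satisfy
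$$e(A,Z)\le D|A||Z|/N+2\sqrt{D|A||Z|}.\tag{3}$$
In particular, edge multiplicities are at most $3\sqrt D$.

We identify any set of $N$ resources with $[N]$ using a fixed order on $Y$. The following proposition is proved in Section 5.

**Proposition 4.1.** *There is a procedure* Sieve *that takes a real number, called a report, on each edge of $G_N$, and outputs at most $N/B^2$ resources. It has the following property.*

*Let $v:[N]\to[0,T]$, and let $w$ be a positive multiple of $u$. Call a test $z$ accurate if the report on every edge $(y,z)$ is within $w$ of $v(y)$. Suppose every resource has at least $aD$ edges to accurate tests. If at most $N/B^6$ resources $y$ satisfy $v(y)\le v(y^*)+2rw$, then $y^*$ is output.*

The procedure is given neither $v$ nor $w$. For $N<B^6$ there are no tests, and we let Sieve output the empty set.

### 4.3 The algorithm

Split time into $B$ *blocks* of at most $2u$ rounds each. Using shared coins, choose a uniformly random map $\phi:[m]\to X$. In every graph $G_N$, test number $z$ belongs to agent $\phi(z)$.

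The agents maintain public lists $C(h,i)$, for $h\ge0$ and $0\le i<B$. The list $C(h,i)$ is created at the end of block $i$. Set $C(0,0)=Y$, $C(0,i)=\emptyset$ for $i>0$, and
$$C(h+1,j)=\bigcup_{i<j}\mathrm{Sieve}\big(C(h,i);\ \text{blocks }i+1,\dots,j\big).$$
In this call, the report on edge $(y,z)$ is the estimate posted by $\phi(z)$ of its total cost for $y$ over those blocks. Missing reports count as 0.

Once a nonempty list is created, agent $x$ *watches* its own sample of that list and all resources adjacent to its tests for that list. In each round it acts as follows.

- With probability $1/B$, it selects a uniformly random watched resource. Its estimate for that resource is the observed cost divided by the probability of this choice. All other estimates are 0.
- Otherwise it selects a resource from $\pi^x_t$, and all estimates are 0.

Here $\pi_t^x$ comes from Hedge, run on the estimates for the watched resources and restarted in each block. Estimates are posted at the end of every block.

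Whatever the reports are, induction gives $|C(h,i)|\le m/B^h$. So at most
$$\Lambda=1+\lfloor\ln m/\ln B\rfloor\le B$$
levels $h$ contain a nonempty list.

### 4.4 Analysis of Shortlist

*Proof of Theorem 2.3.* We first check that three events hold together with probability at least $1-1/B$. Recall that $m,n\le e^B$ and $B\ge128^{16}$.

(i) *Every agent watches at most $J=B^{16}$ resources.* The size of $\phi^{-1}(x)$ is binomial with mean at most $B$, so it exceeds $6B$ with probability at most $2^{-6B}$. If it does not, $x$ watches at most $B^2(6BD+B^{10})\le J$ resources.

(ii) *In every $G_N$ with $N\le m$, every resource has at least $aD$ edges to tests of honest agents.* By Hoeffding's inequality and the bound on multiplicities, each of the at most $m^2$ cases fails with probability at most $e^{-\alpha^2\sqrt D/6}\le e^{-B^4}$.

(iii) *For every honest $x$ and every block, the estimated total for each watched $y$ is within $T/B^2$ of $\sum_t\mu_t(x,y)$. The same holds for the totals weighted by $\pi_t^x$.* When $\phi$ satisfies the bound in (i), the errors are martingales with increments at most $BJ$. By Azuma's inequality, each of the at most $nB(J+1)$ cases fails with probability at most $2e^{-T/(2B^{38})}\le2e^{-B^2/2}$.

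A union bound gives the claim. Assume from now on that (i)–(iii) hold. With a suitable fixed rate, the right side of (2) is at most $BJ\sqrt{2T\ln J}\le T/B^2$. Hence in every block, for every honest $x$ and watched $y$,
$$\sum_t\langle\pi^x_t,\mu_t(x,\cdot)\rangle\le\sum_t\mu_t(x,y)+3T/B^2.\tag{4}$$

Fix $x_0\in H$, and let $y^*$ minimize $\mathbf E\sum_t\mu_t(x_0,y)$. By (1), using $y^*$ as the benchmark for every honest agent changes $\hat R$ by at most $2(\eta+\varepsilon)$.

We follow $y^*$ through the lists. Put $i_0=0$. Given $y^*\in C(h,i_h)$, let $i_{h+1}$ be the least $j$ with $i_h<j<B$ for which Sieve, applied to $C(h,i_h)$ and blocks $i_h+1,\dots,j$, outputs $y^*$. If there is no such $j$, put $i_{h+1}=B$ and stop. This divides time into at most $\Lambda$ segments.

Let $I_h$ consist of blocks $i_h+1,\dots,i_{h+1}-1$, which is the $h$-th segment without its last block. Suppose $I_h$ is nonempty, and put $N=|C(h,i_h)|$ and $v(y)=\sum_{t\in I_h}\mu_t(x_0,y)$. Let $w_h$ be the least multiple of $u$ that is at least $\eta|I_h|+\varepsilon T+u$.

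By (1) and (iii), every test of an honest agent is accurate for $v$ and $w_h$. Sieve did not output $y^*$ on $I_h$. By (ii) and Proposition 4.1, more than $N/B^6$ members $y$ of the list therefore satisfy
$$v(y)\le v(y^*)+2rw_h.$$
This also holds when $N<B^6$, since $y^*$ itself qualifies.

All but $n/B^2$ agents have such a $y$ in their sample. For an honest agent $x$ that does, two applications of (1) give
$$\sum_{t\in I_h}\mu_t(x,y)\le\sum_{t\in I_h}\mu_t(x,y^*)+(2r+2)w_h.$$
Now apply (4), sum over $h$, and charge $2u$ for each omitted block. All but $\Lambda n/B^2\le n/B$ honest agents satisfy
$$\sum_{t\le T}\big(\langle\pi_t^x,\mu_t(x,\cdot)\rangle-\mu_t(x,y^*)\big)\le(2r+2)\big(\eta T+\Lambda(\varepsilon T+2u)\big)+(2\Lambda+3)u.$$

The exceptional agents, the exploration rounds and the failure of (i)–(iii) add $O(1/(\alpha B))$ to $\hat R$. Since $r=O(1/\alpha)$ and $\Lambda=O(1+\log m/\log T)$, the theorem follows. ∎

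## 5 An expander lemma

It would be natural to let each test vote for its few cheapest resources. This can fail, because the adversary sees which resources are tested together with $y^*$ and can make all of them equally cheap. However, cheap resources are rare by hypothesis, so by expansion most of them cannot be hidden in this way. Sieve finds those first and then works inward.

For a set $A$ on either side of $G_N$, let $\Gamma_s(A)$ be the set of vertices with at least $sD$ edges to $A$. Applying (3) with $Z=\Gamma_s(A)$ gives
$$|A|\le sN/2\quad\Longrightarrow\quad|\Gamma_s(A)|\le\frac{16|A|}{s^2D}.\tag{5}$$

*Proof of Proposition 4.1.* For $1\le i\le r+1$, put $\sigma_i=B^{-5}(a/64)^{i-1}$. The hypothesis of Theorem 2.3 gives $\sigma_{r+1}\ge B^{-6}$ and $r\le B$. Let $f_z(\theta)$ be the fraction of the reports at test $z$ that are at most $\theta$.

*The procedure.* Consider each triple $(\theta,w,i)$ with $\theta,w\in\{0,u,\dots,(B-1)u\}$ and $1\le i\le r$. Call a test $z$

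- *sparse* if $f_z(\theta+w)\le\sigma_{i+1}$,
- *dense* if $f_z(\theta-w)>\sigma_i$,
- *mixed* otherwise.

Call a resource a *seed* if it has at least $aD/4$ edges to mixed tests, or at least $aD/4$ edges to sparse tests that carry reports at most $\theta+w$.

Put $s=\sigma_i/2$. Let $A$ be the smallest set of resources that contains the seeds and satisfies $\Gamma_s(\Gamma_s(A))\subseteq A$. Sieve outputs the union, over all triples, of those sets $A$ that have size at most $N/B^5$. The output has size at most $B^2r\cdot N/B^5\le N/B^2$.

The parameters satisfy $s\le a/4$, $B^{-6}\le s/2$ and $s^2D\ge32$. So by (5),
$$|U|\le sN/2\quad\Longrightarrow\quad|\Gamma_s(\Gamma_s(U))|\le|U|/4.\tag{6}$$

*Choosing a triple.* Let $v,w,y^*$ be as in the proposition. Some resource has value greater than $v(y^*)+2rw$, so this number is less than $T$. Let $\theta_1$ be the least multiple of $u$ that is at least $v(y^*)$, and put $\theta_i=\theta_1+2(i-1)w$. For $i\le r$ we have $\theta_i\le v(y^*)+2rw$, so the procedure considers $(\theta_i,w,i)$.

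If $z$ is mixed for index $i$, then for every $j>i$,
$$f_z(\theta_j-w)\ge f_z(\theta_i+w)>\sigma_{i+1}\ge\sigma_j,$$
so $z$ is dense for index $j$. Thus each test, accurate or not, is mixed for at most one index. Fix an index $i$ with at most $N/r\le aN/8$ mixed tests, and write $\theta=\theta_i$.

*The set $A$ is small.* By (5) with parameter $a/4$, there are at most $32N/(aD)\le4\sigma_{i+1}N/a$ seeds of the first kind. Sparse tests carry at most $\sigma_{i+1}DN$ reports that are at most $\theta+w$, so there are at most $4\sigma_{i+1}N/a$ seeds of the second kind. The seed set $S$ thus has size at most $8\sigma_{i+1}N/a=sN/4$.

The set $A$ is the limit of the increasing sequence $A_0=S$, $A_{k+1}=S\cup\Gamma_s(\Gamma_s(A_k))$. By (6) and induction, $|A_k|\le sN/2\le N/B^5$. So $A$ is included in the output.

*The set $A$ contains $y^*$.* Let $W=\{y:v(y)\le\theta\}$ and $U=W\setminus A$. Then $y^*\in W$ and $|U|\le N/B^6\le sN/2$.

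Take $y\in U$. It has at least $aD$ edges to accurate tests, and each of them carries a report at most $\theta+w$. Since $y$ is not a seed, more than $aD/2\ge2sD$ of these edges lead to dense tests.

An accurate dense test has more than $2sD$ edges to $W\subseteq A\cup U$, so it lies in $\Gamma_s(A)\cup\Gamma_s(U)$. Since $y\notin A$, fewer than $sD$ edges of $y$ lead to $\Gamma_s(A)$. At least $sD$ of them therefore lead to $\Gamma_s(U)$.

We have shown that $U\subseteq\Gamma_s(\Gamma_s(U))$. By (6), $U$ is empty. ∎

## 6 Tightness of the lower bounds

### 6.1 Few dishonest agents

A standard averaging argument shows that the term $1-\alpha$ in Theorem 2.1 is necessary.

**Proposition 6.1.** *If $\gamma=(\beta\ln m/T)^{1/3}\le1$, some algorithm has $\hat R=O(\eta+\varepsilon+(1-\alpha+\gamma)/\alpha)$ on all $(\eta,\varepsilon)$-consistent instances.*

*Proof.* In each round, shared coins instruct each agent, independently with probability $\gamma$, to select a uniformly random resource and post its cost. Missing or out-of-range reports count as 0. Let $\ell_t(y)$ be $m/(\gamma n)$ times the sum of the reports from agents assigned to $y$. The other agents select from the distribution $\pi_t$ of Hedge run on these losses.

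Put $\nu_t(y)=\frac1n\sum_{x\in H}\mu_t(x,y)$. Conditional on the history,
$$\nu_t(y)\le\mathbf E\,\ell_t(y)\le\nu_t(y)+1-\alpha,\qquad\mathbf E\,\ell_t(y)^2\le1+\frac m{\gamma n}\le\frac\beta\gamma.$$
By (2), with $y^*$ as in Section 4.4,
$$\mathbf E\sum_t\big(\langle\pi_t,\nu_t\rangle-\nu_t(y^*)\big)\le(1-\alpha+\sqrt2\gamma)T.$$
Multiply by $n/(|H|T)$. Then add $\gamma$ for exploration and $2(\eta+\varepsilon)$ for the change of benchmark. ∎

*Proof of Corollary 2.4.* (a) For the upper bound, use the better of Theorem 2.3 and Proposition 6.1. Theorem 2.1 gives the last term of the lower bound, since $L\ge\log n/(4\log T)$ in this range.

For the first two terms, put $g=\min\{1,\eta+\varepsilon\}$. Give each agent its own independent, uniformly random resource of cost 0, and let all its other resources cost $g$. This satisfies (1). An agent finds its resource with probability at most $T/n\le1/6$, so some instance has $\hat R\ge5g/6$.

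(b) Suppose first that $T\le\log_2n$. Label $2^T$ resources by the strings in $\{0,1\}^T$, and choose $y^*$ uniformly among them. In round $t$, those that agree with $y^*$ in bit $t$ cost 0, and all other resources cost 1. This gives $\hat R\ge1/2>\delta$.

For larger $T$, Theorem 2.1 shows that $\hat R\le\delta$ requires $\varepsilon L\le12\delta$. Hence $\log n/\log(6T)\le1+12\delta/\varepsilon$, which is the stated lower bound. For the upper bound, apply Theorem 2.3 with $T=\lceil n^{\varepsilon/(c\delta)}(\ln n)^{81}\rceil$, with $c$ a small multiple of $\alpha$ and $n$ large. ∎

### 6.2 Strong consistency and the reputation network

Under strong consistency, the layered network of [1, Section 5], with a suitable degree, needs no factor $1/\alpha$.

**Proposition 6.2.** *Let $m=n$, and suppose $\kappa=\lfloor T^{1/8}\rfloor$ satisfies $32\ln n/\alpha\le\kappa\le n$. Some algorithm has $\hat R=O((\varepsilon+T^{-1/8})(1+\log n/\log T))$ on all strongly $\varepsilon$-consistent instances.*

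*Proof.* Put $h=1+\lceil\log n/\log\kappa\rceil\le\kappa$. Layer 0 is $Y$, and each agent $x$ owns a node $(x,i)$ in each layer $1\le i\le h$. An honest node chooses $\kappa^2$ independent uniform edges to the layer below, runs Hedge on them, and posts its distribution in every round. Malformed posts are replaced by a default. Let $q_t(v)$ be the law of the resource reached by the resulting random walk from node $v$.

With probability $1/\kappa$, agent $x$ picks one of its $h\kappa^2$ edges uniformly, selects from $q_t$ at the head of that edge, and gives the edge an importance-weighted estimate. Otherwise it selects from $q_t(x,h)$. The estimates have second moment at most $\kappa^4$. By (2), conditional on the graph, each edge from an honest node $(z,i)$ to a node $v$ satisfies
$$\mathbf E\sum_t\langle q_t(z,i)-q_t(v),\ \mu_t(z,\cdot)\rangle\le\sqrt{2T\kappa^4\ln\kappa^2}\le T/\kappa.$$
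Replacing $\mu_t(z,\cdot)$ by $\mu_t(x,\cdot)$, for an honest $x$, adds at most $2\varepsilon T$. So if a path of honest nodes leads from $(x,h)$ to the best resource $y$ for $x$, summing along it bounds the regret of $x$ by $h(2\varepsilon+1/\kappa)T+T/\kappa$.

It remains to find the path. Let $S_0=\{y\}$, let $S_i$ be the set of honest nodes in layer $i$ with an edge to $S_{i-1}$, and put $s_i=\min\{\kappa^i,n/\kappa\}$. Given $S_{i-1}$ with $|S_{i-1}|\ge s_{i-1}$, the size $|S_i|$ is binomial with mean at least
$$\tfrac\alpha2\min\{n,\kappa^2s_{i-1}\}\ge16s_i\ln n.$$
So $|S_i|\ge s_i$ except with probability $n^{-2}$. Since $s_{h-1}=n/\kappa$, the node $(x,h)$ lies in $S_h$ except with probability $h/n^2+e^{-\kappa}=O(1/\kappa)$. ∎

Under these hypotheses, the bound matches Theorem 2.2 up to a constant whenever $100T^2\le n$, $\alpha\le\log T/\log n$ and $\varepsilon\ge T^{-1/8}$. In that range, no algorithm improves by more than a constant factor on passing advice along a reputation network.

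## 7 Open Problems

1. Theorem 2.3 loses a factor $1/\alpha$ and needs $T$ to be exponential in $1/\alpha$. Can the threshold be made polynomial, and is the factor necessary?
2. Under strong consistency with constant $\alpha$, Theorem 2.2 gives amplification only by $\Omega(1/\alpha)$. Does the true amplification grow with $n$?
3. What is the optimal regret when $\varepsilon$ lies between $T^{-1/2}$ and $T^{-1/40}$?

## References

[1] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *J. Computer and System Sciences*, 2008.

[2] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Adaptive collaboration in peer-to-peer systems. In *ICDCS*, 2005.

[3] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

[4] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

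[5] M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

[6] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265.

[7] A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*, 2019.

[8] Z. Hu, Y. Wang, and C. Chen. Robust decentralized multi-armed bandits: From corruption-resilience to Byzantine-resilience. arXiv:2511.10344.

[9] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

[10] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. In *FOCS*, 2015.

[11] A. Mitra, A. Adibi, G. Pappas, and H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. arXiv:2206.02834.

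[12] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *FOCS*, 2019.

[13] E. Upfal. Tolerating a linear number of faults in networks of bounded degree. *Information and Computation*, 1994.

[14] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812.

[15] Z. Wang, C. Zhang, M. K. Singh, L. Riek, and K. Chaudhuri. Multitask bandit learning through heterogeneous feedback aggregation. In *AISTATS*, 2021.

[16] J. Yi and M. Vojnović. Doubly adversarial federated bandits. arXiv:2301.09223.
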